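# Flat minimum selection by random batch sizes in the isotropic diffusion model of SGD

Claude

*Autonomous unpublished manuscript*

## Abstract

Batch-size schedules for stochastic gradient descent (SGD) are usually designed to lower the terminal loss. When several minima have equal or nearly equal loss, one also wants to know whether the schedule can decide which of them is found.

We answer this question in the diffusion model of SGD with constant isotropic noise, for Morse losses on a torus of any dimension that satisfy non-degeneracy conditions at their saddles. In each unit of time, use batch size $\beta$ with probability $e^{-\kappa}$ and batch size $r\beta$ otherwise, where $r>1$ is fixed. We prove that, as $\beta/\kappa\to\infty$ with $\kappa$ bounded away from zero, the stationary weights of the local minima are the Gibbs weights of the regularized loss
$$f(a)-\frac{\mu}{\lambda_{\min}(\nabla^2f(a))}+o(\mu),\qquad \mu=\frac{\kappa}{2\beta}\log\frac\beta\kappa .$$
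Thus, in the low-noise limit, a fair coin between two batch sizes selects the global minimum with the smallest $\lambda_{\min}$, whenever there is only one such minimum. No non-decreasing schedule can do this from a uniform initialization, whatever its budget.

## 1 Introduction

The batch size sets the noise level of SGD, and so affects both how fast the loss falls and where the iterates settle. Zhao et al. [1] posed its choice as a control problem over the whole run and solved it for noisy quadratics. Later work treats general one-dimensional losses on a fixed horizon [2] and linear models with power-law spectra [3, 4]. These results do not concern the competition between different minima.

The standard description of that competition is the Gibbs formula used by Jastrzębski et al. [5]. At a constant batch size $\beta$, in suitable units, a minimum $a$ has weight asymptotically proportional to
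$$\det(\nabla^2f(a))^{-1/2}\,e^{-\beta f(a)}.\tag{1}$$
Curvature enters only through a bounded factor, and slow annealing has the same limiting weights [6]. Large deviation theory extends the exponential factor to general noise [7]. Stronger preferences for flat or wide minima have been obtained from special kinds of noise, such as Hessian-shaped covariance [8], truncated heavy tails [9] and label noise [10]. Randomized step sizes have been studied for their effect on the tails of the iterates [11].

The closest ideas come from statistical physics. A varying temperature breaks detailed balance and can drive a ratchet [12], and escape over a fluctuating barrier can be dominated by favorable states of the barrier [13, 14]. That literature mainly uses solvable models and formal asymptotics in one dimension.

Here the noise stays Gaussian and isotropic, and the schedule observes neither the iterates nor the loss. Under assumptions (A1) and (A2) below, we show that randomizing the batch size creates an explicit curvature regularizer in the low-noise limit, for any dimension and any number of minima. For a fair coin, the weight of a minimum becomes
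$$\beta^{\,\log 2/(2\lambda_{\min}(\nabla^2 f(a)))+o(1)}\,e^{-\beta f(a)}.$$
The exponent does not depend on the ratio of the two batch sizes. We are not aware of an earlier statement of this law. We also prove that non-decreasing schedules, started from the uniform law, leave a constant probability on every global minimum.

## 2 Continuous-time models for SGD

We use the stochastic differential equation of [1] with gradient covariance $\sigma^2I$. After absorbing the step size and $\sigma^2$ into the units, it reads
$$d\theta_t=-\nabla f(\theta_t)\,dt+\sqrt{2/m_t}\,dB_t,\tag{2}$$
where $m_t\ge m_{\min}>0$ is the batch size. The loss $f$ is smooth on a flat $d$-dimensional torus, and $\min f=0$.

**(A1)** Every critical point has an invertible Hessian. A critical point that is not a local minimum shares its value with no other critical point.

Minima are allowed to tie. For example, all regular solutions of $d$ equations in $d$ unknowns are non-degenerate global minima of the sum of squared residuals. For a local minimum $a$, put
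$$\lambda_a=\lambda_{\min}(\nabla^2f(a)).$$
Throughout, *flatter* means smaller $\lambda_a$.

A *pass* is a critical point $s$ in the closure of two different components of $\{f<f(s)\}$. By Morse theory [15], its Hessian has exactly one negative eigenvalue, written $-\lambda_s$. Two gradient-flow trajectories, its *branches*, descend from $s$, one into each component.

**(A2)** Each branch of each pass converges to a local minimum $a$, tangentially to the eigenspace of $\lambda_a$.

This is a transversality condition: finitely many trajectories must avoid finitely many invariant manifolds of positive codimension. It always holds for $d=1$. We call the limits of the two branches the *ends* of the pass. Components of sublevel sets are born at minima and merge only at passes, so joining the ends of every pass gives a connected graph on the local minima.

Finally, $U_a$ is the closed ball of radius $\varrho$ about $a$. The radius is any fixed number small enough that these balls are embedded and disjoint, and that $\nabla^2f$ is positive definite on them.

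## 3 Optimal control

As in [1], the control is the batch size and its cost is the number of samples. Our terminal cost records whether a target minimum $z$ is missed:
$$V(N)=\inf\Big\{\mathbb P(\theta_T\notin U_z):\ T\geq 0,\ \int_0^Tm_t\,dt\le N\Big\}.\tag{3}$$
Here $\theta_0$ is uniform and the infimum runs over deterministic measurable schedules.

Let $V^{\uparrow}(N)$ be the same infimum over non-decreasing schedules. This class contains the schedules of [1], clipped to their admissible range. After a change of time, it also describes the runs in which the step size decays while the batch size grows.

## 4 Method

Fix $r>1$ and divide time into blocks of length one. Independently in each block, set
$$m_t=\begin{cases}\beta&\text{with probability }p=e^{-\kappa},\\ r\beta&\text{with probability }1-p.\end{cases}\tag{4}$$
The chain $(\theta_n)$ has a positive continuous transition density, and hence a unique stationary law $\pi$. Define
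$$\Omega=\frac\beta\kappa,\qquad \mu=\frac{\log\Omega}{2\Omega},\qquad F(a)=f(a)-\frac{\mu}{\lambda_a}.$$

**Theorem 4.1** *Assume (A1) and (A2), and fix $r>1$ and $\kappa_0>0$. There is $c>0$ with the following property. For every $\varepsilon>0$ there is $\Omega_0$ such that, if $\kappa\ge\kappa_0$ and $\Omega\ge\Omega_0$, then all local minima $a,b$ satisfy*
$$\Big|\frac1\beta\log\frac{\pi(U_a)}{\pi(U_b)}+F(a)-F(b)\Big|\le\varepsilon\mu,\tag{5}$$
*and the complement of $\bigcup_aU_a$ has probability at most $e^{-c\beta}$.*

*The same $\Omega_0$ works for all smooth losses $g$ in a $C^2$-neighborhood of $f$ that depends on $\varepsilon$. In that case $U_a$ is centered at the corresponding minimum of $g$, and $f(a)$ is replaced by the value of $g$ there (see A.1–A.5 for the proof).*

The intuition is as follows. The likeliest escape from $a$ climbs a branch to a pass $s$, which takes time about $\frac12(1/\lambda_a+1/\lambda_s)\log\Omega$. The small batch size must be used throughout the climb, at a probability cost of $e^{-\kappa}$ per block. The time spent near $s$ is the same in both directions and cancels. The time spent near the minimum remains, and it is longer when the minimum is flatter.

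**Corollary 4.2** *Assume in addition that $f$ has at least two global minima and that one of them, $z$, is strictly flatter than the others. Let $\Delta$ be the minimum of $1/\lambda_z-1/\lambda_a$ over the other global minima $a$. Then the following hold (see A.6).*

1. *As $\Omega\to\infty$ with $\kappa\ge\kappa_0$, we have $1-\pi(U_z)=\Omega^{-\kappa(\Delta/2+o(1))}$.*
2. *Fix a sufficiently large $\Omega$ and let $\beta\to\infty$. Then $\pi(U_z)\to1$ exponentially fast in $\beta$, for every smooth loss in a $C^2$-neighborhood of $f$. This includes losses for which the selected minimum is not global.*
3. *For $k=1,2,\dots$, run (4) with $r=2$, $p=1/2$ and $\beta=2^km_{\min}$ for $\lceil e^{\beta^2}\rceil$ blocks. Under this random schedule, which depends on neither $f$ nor $d$, we have $\theta_t\to z$ in probability from every initial law.*

The non-global minima may be flatter or sharper than $z$. For the control problem we obtain the following separation.

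**Theorem 4.3** *Under the assumptions of Corollary 4.2, there are $c,C>0$ such that for all large $N$,*
$$V^{\uparrow}(N)\ge c,\qquad N^{-C}\le V(N)\le N^{-c}.\tag{6}$$
*The upper bound is achieved by a deterministic schedule with two batch sizes (see A.7).*

## 5 Examples

The following are consequences of the formulas above, not experiments.

Let $d=1$, and let a loss satisfying (A1) have two global minima, with curvatures $1$ and $4$. At a large constant batch size, the odds in favor of the flatter one tend to $2:1$. With a fair coin between $\beta$ and $1.01\beta$, the odds are $\beta^{(3/8)\log2+o(1)}$ and diverge.

Now let $d=2$, and let a loss satisfying (A1) and (A2) have two global minima, with Hessians $\mathrm{diag}(1,100)$ and $\mathrm{diag}(2,2)$. A constant batch size prefers the second with limiting odds $5:1$. The coin selects the first with probability tending to one. Randomization therefore changes which notion of flatness matters.

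## 6 Discussion

In model (2), the batch size can determine which minimum is found, and the probability of the small batch tunes the strength of the regularizer. Restricting attention to increasing schedules gives up this ability.

The results have several limits. They concern continuous time, constant isotropic noise and isolated minima, and they are asymptotic for a fixed dimension. Reaching stationarity can take time exponential in $\beta$, as it does at a constant batch size. The relevant curvature is the smallest Hessian eigenvalue, and we make no claim about generalization. The exact exponent in (6) and the corresponding law for state-dependent noise remain open.

## A Appendix

Recording visits to neighborhoods of critical points is an idea of Freidlin and Wentzell [16], and logarithmic passage times near saddles go back to Kifer [17]. For bounded $\kappa$, Theorem 4.1 is finer than a large deviation estimate. The extra precision comes from identity (10).

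### A.1 Conventions and kernel estimates

Let $\Phi_t$ be the flow of $-\nabla f$, let $\Phi=\Phi_1$, and let $\mathcal C$ be the set of critical points. We write $|x-y|$ for distance on the torus.

In A.1–A.5, fix $\varepsilon\in(0,1/4)$ and take $\Omega$ sufficiently large. Constants $c,C$ may change between lines and never depend on $\beta$ or $\kappa$. Constants written $C_1$ are also independent of $\varepsilon$. We write $X\lesssim Y$ for $X\le e^{C\kappa}Y$. Since $\kappa\ge\kappa_0$, this notation absorbs constants and powers of $\kappa$.

We use the following Gaussian estimate, the non-degenerate case of [18, Theorem 1.1]. If $b$ is $L$-Lipschitz on $\mathbb R^d$ with flow $\Psi$, then the time-one density of $dY=b(Y)dt+dB$ from $x$ lies between $C^{-1}e^{-C|y-\Psi_1x|^2}$ and $Ce^{-|y-\Psi_1x|^2/C}$, with $C=C(d,L)$.

Lift (2) to $\mathbb R^d$, rescale by $\sqrt{m/2}$, and sum over lifts. For $m\in\{\beta,r\beta\}$, the time-one density $q_m$ then satisfies
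$$c\beta^{d/2}e^{-C\beta|y-\Phi x|^2}\le q_m(x,y)\le C\beta^{d/2}e^{-c\beta|y-\Phi x|^2}.\tag{7}$$
Gronwall's inequality gives, whenever $m_t\ge\beta$,
$$\mathbb P\Big(\sup_{t\le1}|\theta_t-\Phi_t\theta_0|>u\Big)\le Ce^{-c\beta u^2}.\tag{8}$$
The fixed points of $\Phi^2$ are exactly the critical points, and $I-e^{-2\nabla^2f}$ is invertible at each of them. Hence
$$|\nabla f(x)|\ge c\operatorname{dist}(x,\mathcal C),\qquad |x-\Phi^2x|\ge c\operatorname{dist}(x,\mathcal C).\tag{9}$$

The chain has kernel $q=pq_\beta+(1-p)q_{r\beta}$. At a constant batch size, detailed balance says $e^{m(f(y)-f(x))}=q_m(y,x)/q_m(x,y)$. Therefore
$$k(y,x):=e^{\beta(f(y)-f(x))}q(x,y)=p\,q_\beta(y,x)+(1-p)\,q_{r\beta}(y,x)^{1/r}q_{r\beta}(x,y)^{1-1/r}.\tag{10}$$
By (7), both terms are at most $C\beta^{d/2}e^{-c\beta|x-\Phi y|^2}$. The second term obeys this bound with an additional factor $e^{-c\beta\operatorname{dist}(x,\mathcal C)^2}$, by (9) and
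$$|x-\Phi^2x|\le|x-\Phi y|+C|y-\Phi x|.$$

For $i\in\mathcal C$, define the *core* $K_i$ as the closed ball of radius $R\Omega^{-1/2}$ about $i$, and let $K=\bigcup_iK_i$. The constants so far do not depend on $R$. We can therefore fix $R=R(\varepsilon)$ so large that, for all $\kappa\ge\kappa_0$,
$$\sup_y\int_{K^c}k(y,x)\,dx\le p+Ce^{-cR^2\kappa}\le p^{1-\varepsilon}=:\bar p.\tag{11}$$
We also require $R>2+e^{\|\nabla^2f\|_\infty}$, and that the bound in (8) be at most $1/2$ for $u=R\Omega^{-1/2}$. On $K_i$ we have $\beta|f-f(i)|\le C\kappa$.

### A.2 Passage times

A *$\delta$-orbit* is a sequence with $|y_{l+1}-\Phi y_l|\le\delta$. For a pass $s$ with ends $a,b$, put
$$\tau_a=1/\lambda_s+1/\lambda_a,\qquad \tau_b=1/\lambda_s+1/\lambda_b.$$

**Lemma A.1** *The following hold for all small $\delta$.*

1. *If a $\delta$-orbit starts within $\delta$ of $s$ and after $n$ steps is within $\delta$ of a critical point $i\ne s$, then $i\in\{a,b\}$ and $n\ge(1-\varepsilon)\tau_i\log(1/\delta)$.*
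2. *There is $y^*$ with $|y^*-s|\le C\delta$ such that every $\delta$-orbit starting within $\delta$ of $y^*$ satisfies $|y_n-a|\le C\delta$ for all $n\ge(1+\varepsilon)\tau_a\log(1/\delta)$. The same holds for $b$, with another $y^*$.*

*Proof.* At $i\in\{s,a,b\}$, let $\omega_i$ be the largest eigenvalue of $D\Phi(i)=e^{-\nabla^2f(i)}$. Thus $\omega_s=e^{\lambda_s}$ and $\omega_a=e^{-\lambda_a}$. Write $y_l-i=u_l+v_l$, with $u_l$ in the eigenspace of $\omega_i$ and $v_l$ orthogonal to it.

Choose a small $\zeta>0$. Then choose small closed balls $B_i$ about these points on which $\Phi$ differs from its linearization by at most $\zeta|y-i|$. For $y_l\in B_i$,
$$|y_{l+1}-i|\le(\omega_i+\zeta)|y_l-i|+\delta.\tag{12}$$
If also $|u_l|\ge\max(|v_l|,\delta/\zeta)$, then the spectral gap below $\omega_i$ gives
$$|u_{l+1}-\omega_iu_l|\le3\zeta|u_l|,\qquad |v_{l+1}|\le|u_{l+1}|.\tag{13}$$

By (12), an orbit starting within $O(\delta)$ of $s$ needs at least $\log(1/\delta)/\log(\omega_s+\zeta)-O(1)$ steps to leave $B_s$. This tends to infinity as $\delta\to0$. Hence every limit of first exit points has its entire backward $\Phi$-orbit in $B_s$. By the unstable manifold theorem, such limits lie in two compact arcs, one on each branch, distinguished by the sign of $u$.

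By (A2), a fixed iterate of $\Phi$ carries these arcs into the interiors of $B_a$ and $B_b$, and into the open cones $|v|<|u|$ there. For small $\delta$ the orbit does the same. It stays a fixed distance from $\mathcal C$ during these steps and arrives with $|u|$ bounded below. By (12) it never leaves that ball. By (13) it needs at least $\log(1/\delta)/|\log(\omega_i-3\zeta)|-O(1)$ further steps to come within $\delta$ of the center $i$. Taking $\zeta$ small proves part 1.

For part 2, take $y^*$ with $v=0$ and $|u|=(1+1/\zeta)\delta$, on the side of the branch to $a$. By (13), the orbit keeps the sign of $u$ and leaves $B_s$ within $\log(1/\delta)/\log(\omega_s-3\zeta)+O(1)$ steps. It enters $B_a$ after a bounded number of further steps, and (12) finishes the proof. ∎

**Lemma A.2** *Let $n_a=\lceil\frac12(1+\varepsilon)\tau_a\log\Omega\rceil+2$. For every fixed sequence of batch sizes in $\{\beta,r\beta\}$, the $n_a$-step density from any point of $K_s$ to any point of $K_a$ is at least $\beta^{d/2}\Omega^{-\varepsilon\kappa}$. The same holds for $b$.*

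*Proof.* Take $\delta=\Omega^{-1/2}\log\log\Omega$, so that $\beta\delta^2=\kappa(\log\log\Omega)^2$. By (7), the first step lands within $\delta$ of $y^*$ with probability at least $e^{-C\beta\delta^2}$. By (8), the next $n_a-2$ steps form a $\delta$-orbit with probability at least $1/2$. They then end within $C\delta$ of $a$, so the last step has density at least $\beta^{d/2}e^{-C\beta\delta^2}$ on $K_a$. Finally, $\beta\delta^2=o(\kappa\log\Omega)$. ∎

### A.3 The stationary density

Consider the stationary chain $(\theta_n)_{n\in\mathbb Z}$. Let $L_n\in\mathcal C$ label the last core visited at an integer time at most $n$. Define
$$w_i=\beta^{d/2}e^{\beta f(i)}\pi(K_i),\qquad w_*=\max_{i\in\mathcal C}w_i,$$
and define $h_i$ by
$$\mathbb P(L_0=i,\ \theta_1\in dy)=h_i(y)e^{-\beta f(y)}dy.$$
The density of $\pi$ is $e^{-\beta f}\sum_ih_i$.

From now on $\delta=\Omega^{-1/2+\varepsilon}$. Let $n(y,i)$ be the least number of steps in which a $\delta$-orbit from $y$ can come within $\delta$ of $i$, with $n(y,i)=\infty$ if it cannot.

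**Lemma A.3** *For all $y$ and $i$,*
$$h_i(y)\lesssim w_i\big(\bar p^{\,n(y,i)}+e^{-c\kappa\Omega^{2\varepsilon}}\big).$$
*In particular, $h_i\lesssim w_i$.*

*Proof.* Split according to the time of the last core visit. The exponential factors in (10) telescope, giving $h_i=\sum_{n\ge0}\mathcal T^nS_i$, where
$$\mathcal T\phi(y)=\int_{K^c}k(y,x)\phi(x)\,dx,\qquad S_i(y)=\int_{K_i}k(y,x)e^{\beta f(x)}\pi(dx).$$
For $x\in K_i$ we have $|x-\Phi y|\ge c|y-i|-R\Omega^{-1/2}$. Hence $S_i(y)\lesssim w_ie^{-c\beta|y-i|^2}$.

The quantity $\mathcal T^nS_i(y)$ integrates $S_i(y_n)$ over sequences $y=y_0,\dots,y_n$. Their total mass is at most $\bar p^{\,n}$, by (11). Those that are not $\delta$-orbits have mass at most $Cn\bar p^{\,n-1}e^{-c\beta\delta^2}$. On a $\delta$-orbit with $n<n(y,i)$, we have $S_i(y_n)\lesssim w_ie^{-c\beta\delta^2}$. Sum over $n$, using $\bar p\le e^{-3\kappa_0/4}$ and $\beta\delta^2=\kappa\Omega^{2\varepsilon}$. ∎

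**Lemma A.4** *We have $w_*\le\Omega^{C\kappa}\max_aw_a$, where $a$ ranges over local minima.*

*Proof.* Let $i$ be a critical point that is not a minimum. Along a direction of negative curvature, choose $x_1$ within $C\Omega^{-1/2}$ of $i$ such that $f(x_1)$ is below every value of $f$ on the ball of radius $(R+1)\Omega^{-1/2}$ about $i$. Put $x_{l+1}=\Phi x_l$. This orbit avoids that ball.

At distance at least $\Omega^{-1/2}$ from $\mathcal C$, (9) gives
$$|\nabla f(x)|^2\ge c\big(\Omega^{-1}+\operatorname{dist}(f(x),f(\mathcal C))\big).$$
Along the flow, $df/dt=-|\nabla f|^2$. Integrating shows that the flow comes within $\Omega^{-1/2}$ of $\mathcal C$ in time $C\log\Omega$. So some $x_l$ with $l\le C\log\Omega$ is within $(R-1)\Omega^{-1/2}$ of a critical point other than $i$.

By (7), the chain started anywhere in $K_i$ follows $x_1,\dots,x_l$ to within $\Omega^{-1/2}$ with probability at least $e^{-C\kappa l}\ge\Omega^{-C\kappa}$. On this event it reaches another core before returning to $K_i$.

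For $j\ne i$, let $J_{ij}=\mathbb P(L_0=i,L_1=j)$. By stationarity, this is also the probability that $\theta_0\in K_i$ and the next core visited is $K_j$. Hence
$$\Omega^{-C\kappa}\pi(K_i)\le\sum_{j\ne i}J_{ij}=\sum_{j\ne i}J_{ji}.$$
If $f(j)<f(i)$, use $J_{ji}=\int_{K_i}h_je^{-\beta f}\lesssim\beta^{-d/2}e^{-\beta f(i)}w_j$. If $f(j)>f(i)$, use $J_{ji}\le\pi(K_j)$. By (A1) there is no other case, so
$$w_i\le\Omega^{C\kappa}\Big(\max_{f(j)<f(i)}w_j+e^{-c\beta}w_*\Big).$$
Induction on the critical values gives $w_*\le\Omega^{C\kappa}(\max_aw_a+e^{-c\beta}w_*)$. Since $\beta=\kappa\Omega$, the last term can be absorbed. ∎

### A.4 The flux through a pass

Put $\tilde w_a=w_a\Omega^{-\kappa/(2\lambda_a)}$.

**Lemma A.5** *If $a,b$ are the ends of a pass $s$, in either order, then*
$$\tilde w_b\le\Omega^{C_1\varepsilon\kappa}\tilde w_a+e^{-\kappa\Omega^\varepsilon}w_*.\tag{14}$$

*Proof.* Let $O$ be the component of $\{f<f(s)\}$ containing $a$. Let $D$ be the set of points whose flow enters $O$, and let $I=\mathcal C\cap D$. The set $D$ is open, and both $D$ and $\partial D$ are invariant under the flow. We have $a\in I$ and $b,s\notin I$. By stationarity,
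$$J:=\mathbb P(L_0\in I,L_1\notin I)=\mathbb P(L_0\notin I,L_1\in I).$$
We bound the second expression from below and the first from above. Write $A=\beta^{-d/2}e^{-\beta f(s)}$.

*Lower bound.* Let $x\in K_b$. By detailed balance and Lemma A.2, the probability of using $n_b$ consecutive small batches and ending in $K_s$ is
$$p^{n_b}\int_{K_s}e^{-\beta(f(y)-f(x))}q_\beta^{(n_b)}(y,x)\,dy\ \gtrsim\ p^{n_b}e^{-\beta(f(s)-f(b))}\Omega^{-\varepsilon\kappa}.$$
From $K_s$, the chain is in $K_a$ after $n_a$ steps with probability $\gtrsim\Omega^{-\varepsilon\kappa}$, whatever the batch sizes. A path from $K_b$ to $K_a$ changes its label from $I^c$ to $I$ at least once. Integrating over $x$ and dividing by $n_a+n_b=O(\log\Omega)$ gives
$$J\ge A\,w_b\,\Omega^{-\kappa\tau_b/2-C_1\varepsilon\kappa}.\tag{15}$$

*Upper bound.* Let $E$ be the closed $R\Omega^{-1/2}$-neighborhood of $\partial D$. Cores centered in $D$ lie in $D$, cores centered on $\partial D$ lie in $E$, and all other cores miss $\overline D$. So every change of label from $I$ to $I^c$ either lands in $E$, or follows a visit of the continuous path to $\partial D$ since the preceding core visit. That visit occurs in a block whose initial label is in $I$, and different changes use different blocks.

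After visiting $\partial D$, the path ends its current block in $E$ with probability at least $1/2$. This follows from the invariance of $\partial D$, the strong Markov property and (8). Consequently,
$$J\le3\,\mathbb P(L_0\in I,\theta_1\in E)=3\sum_{i\in I}\int_Eh_ie^{-\beta f}.\tag{16}$$

Each component of $\{f<f(s)\}$ is open and forward invariant, so it either equals $O$ or misses $D$. Thus $f\ge f(s)$ on $\partial D$. For $x\in\partial D$, invariance and (9) give
$$f(x)-f(s)\ge f(x)-f(\Phi x)\ge c\operatorname{dist}(x,\mathcal C)^2.$$
If $x$ is near a critical point other than $s$, then (A1) bounds $f(x)-f(s)$ below by a positive constant. Hence $f(x)-f(s)\ge c|x-s|^2$ on $\partial D$. Since $|\nabla f(x)|\le C|x-s|$, it follows that
$$f(y)\ge f(s)+c|y-s|^2-C/\Omega\qquad(y\in E).$$

For $|y-s|\le\delta$, Lemma A.1 gives $n(y,i)=\infty$ for $i\in I\setminus\{a\}$, and
$$n(y,a)\ge(1-\varepsilon)(\tfrac12-\varepsilon)\tau_a\log\Omega.$$
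Insert Lemma A.3 into (16) on this ball, and use $h_i\lesssim w_*$ outside it. This yields
$$J\lesssim A\Big(w_a\Omega^{-(1-4\varepsilon)\kappa\tau_a/2}+e^{-c\kappa\Omega^{2\varepsilon}}w_*\Big).\tag{17}$$
Compare (15) with (17). The factor $\Omega^{-\kappa/(2\lambda_s)}$ cancels between the main terms, and (14) follows. ∎

### A.5 Proof of Theorem 4.1

Let $W=\max_a\tilde w_a$. Lemma A.4 gives $w_*\le\Omega^{C\kappa}W$. Start at a minimum attaining $W$ and apply (14) along the connected graph of passes. At each step, the last term in (14) is at most half the left side. Therefore
$$\Omega^{-C_1\varepsilon\kappa}W\le\tilde w_a\le W\quad\text{for every local minimum }a.\tag{18}$$

A $\delta$-orbit starting in $U_a$ stays there, by strong convexity. Lemma A.3 thus gives
$$\pi(K_a)\le\pi(U_a)\lesssim\beta^{-d/2}e^{-\beta f(a)}\big(w_a+e^{-c\kappa\Omega^{2\varepsilon}}w_*\big)\lesssim\pi(K_a).$$
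Since $\beta\mu=\frac\kappa2\log\Omega$, we have $\pi(K_a)=\beta^{-d/2}\tilde w_ae^{-\beta F(a)}$. Now (18) proves (5) with $C_1\varepsilon$ in place of $\varepsilon$, which suffices.

For a global minimum $a$ we have $w_*\le\Omega^{C\kappa}w_a\le\Omega^{C\kappa}\beta^{d/2}e^{\beta\min f}$. So the density of $\pi$ is at most $\Omega^{C\kappa}\beta^{d/2}e^{-\beta(f-\min f)}$. This gives the bound outside $\bigcup_aU_a$.

It remains to check uniformity for $g$ near $f$ in $C^2$. The Hessian bounds, the inequalities (9), the directions of negative curvature, strong convexity on $U_a$ and the gaps in (A1) all persist with uniform constants. The proof uses two further facts.

First, the ends of a pass remain in different components of $\{g<g(s)\}$. Otherwise, flow a connecting path downhill for $g$. By the gap in (A1), it eventually lies a fixed amount below $g(s)$, and hence in $\{f<f(s)\}$. This is a contradiction.

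Second, Lemma A.1 is uniform. Center the coordinates at the critical points of $g$ and keep the eigenspaces of $f$. The time-one maps are $C^1$-close, so (12) and (13) persist. As $\delta\to0$ and $g\to f$ jointly, exit points still accumulate on the same two arcs for $f$. The rest of that proof is unchanged. ∎

### A.6 Proof of Corollary 4.2

Part 1 follows from Theorem 4.1, because non-global minima contribute only $e^{-c\beta}$.

For part 2, take $\varepsilon=\Delta/4$ and fix $\Omega\ge\Omega_0$ so large that $F(a)-F(z)\ge\mu\Delta$ for every local minimum $a\ne z$. For losses sufficiently close to $f$, these differences remain at least $\mu\Del/2$. Then (5) gives $\pi(U_a)\le e^{-\beta\mu\Delta/4}$.

For part 3 we need two facts. By (7), $q\ge e^{-C\beta}$, so Doeblin's inequality gives, from every initial law,
$$\|\operatorname{Law}(\theta_n)-\pi\|_{\mathrm{TV}}\le\exp(-ne^{-C\beta}).\tag{19}$$
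Next, let $U_a'$ be the ball of radius $\varrho/2$ about $a$, and let $Z_t=\int_0^t\sqrt{2/m}\,dB$. Strong convexity and Gronwall's inequality give a constant $\zeta>0$ with the following property.

**(S)** A path starting in $U_a'$ stays in $U_a$ as long as $Z$ oscillates by at most $\zeta$ on each successive unit interval.

**Lemma A.6** *For any deterministic schedule with $m_t\ge\beta$, two solutions starting in $U_a'$ can be coupled as follows. Except with probability $Ce^{-c\beta}$, both stay in $U_a$ until they meet, or forever if they never meet. They coincide after meeting.*

*Proof.* Use the same noise for time $\beta$. By (S), except with probability $C\beta e^{-c\beta}$, both paths stay in $U_a$ and their distance shrinks to at most $Ce^{-c\beta}$.

Then use reflection coupling [19] until they meet or the clock $\int2\,dt/m_t$ has advanced by $1/\beta$. In this phase each noise is a Brownian motion run for time at most $1/\beta$. So (S) applies, except with probability $Ce^{-c\beta}$, however long the phase lasts. By convexity, the distance is bounded by its initial value plus twice a scalar Brownian motion in this clock. The probability that the clock expires before the paths meet is therefore at most $C\sqrt\beta e^{-c\beta}$. ∎

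By part 1, applied with radius $\varrho/2$, and by (19), the process enters stage $k$ in $U_z'$ with probability $1-o(1)$. A stationary copy for stage $k$ also starts there with probability $1-o(1)$. Give the two copies the same coins and apply Lemma A.6 conditionally on those coins.

At any given time in the stage, the stationary copy is in $U_z$ with probability $1-o(1)$, by part 1 and (8). The same then holds for $\theta_t$, uniformly over times in the stage. Since $\varrho$ can be arbitrarily small, part 3 follows. ∎

### A.7 Proof of Theorem 4.3

**Upper bound.** Fix $\Omega$ as in Corollary 4.2(2). Take $\beta=c'\log N$ with $c'$ small, and run $\lfloor N/(r\beta)\rfloor$ blocks. By (19), the failure probability averaged over the coins is at most $N^{-c}$. Some realization of the coins does at least as well.

**Non-decreasing schedules.** We show that $\mathbb P(\theta_T\in U_a)\ge c$ for every global minimum $a$. It suffices to treat step functions: approximating $m^{-1/2}$ in $L^2$ makes $\theta_T$ converge in probability, and $U_a$ is closed.

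Let $G_\beta$ be the probability measure proportional to $e^{-\beta f}dx$, and fix a large $\beta_0$. The measure $e^{-mf}dx$ is invariant at batch size $m$ and decreases with $m$. So the law of $\theta$ dominates $cG_{\beta_0}$ when the batch size first reaches $\beta_0$, or at time $T$ if it never does. The latter case proves the claim. In the former, we may start from $G_{\beta_0}$ and assume the successive batch sizes satisfy $\beta_0=m_0\le m_1\le\dots\le m_n$.

Let $u_j(x)$ be the probability of ending in $U_a$ from $x$ at the start of the piece with batch size $m_j$. Invariance on each piece gives the telescoping identity
$$G_{m_n}(U_a)-G_{m_0}(u_1)=\sum_{j=1}^n(G_{m_j}-G_{m_{j-1}})(u_j)=-\sum_{j=1}^n\int_{m_{j-1}}^{m_j}\operatorname{Cov}_{G_\beta}(f,u_j)\,d\beta.$$
For $\beta\le m_j$, Lemma A.6 shows that $u_j$ is constant up to $Ce^{-c\beta}$ on $U_b'$, for each global minimum $b$. These balls carry all but $Ce^{-c\beta}$ of $G_\beta$. By Laplace's method, the conditional mean of $f$ on each of them is $d/(2\beta)+O(\beta^{-3/2})$.

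The covariance is therefore $O(\beta^{-3/2})$, and the whole sum is $O(\beta_0^{-1/2})$, uniformly in the schedule. By (1), $G_\beta(U_a)$ has a positive limit. Choosing $\beta_0$ large proves the claim.

**Arbitrary schedules.** Take a minimum $a\ne z$. Split $[0,T]$ into at most $N/m_{\min}+1$ unit intervals, the last possibly shorter. Call an interval *loud* if $v=\int dt/m_t$ over it exceeds $c'/\log N$. For small $c'$, with probability at least $1/2$ the noise oscillates by at most $\zeta$ on all other intervals. By (S), it is enough to be in $U_a'$ at the end of the last loud interval. If there is none, the uniform initial law gives a constant lower bound.

On the last loud interval, replace the noise by the deterministic drift $\xi/(vm_t)$, with $\xi\in\mathbb R^d$. The endpoint in $\mathbb R^d$ equals $\xi$ plus a bounded continuous function of $\xi$. By Brouwer's theorem, from any starting point some $|\xi|\le C$ sends it to a lift of $a$.

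The Cameron–Martin formula, with $v\le1/m_{\min}$, shows that the noise stays in a fixed small tube around the integral of this drift with probability at least $ce^{-|\xi|^2/(4v)}\ge N^{-C}$. On that event, Gronwall's inequality places the endpoint in $U_a'$. Hence $V(N)\ge N^{-C}$. ∎
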